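\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\rtr}{\rho^{\rm tr}}
\newcommand{\rte}{\rho^{\rm te}}
\newcommand{\HS}{{\rm HS}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Tr}{Tr}

\title{One Concentration Bound Suffices for\\ Importance-Weighted Kernel Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gogolashvili, Zecchin, Kanagawa, Kountouris and Filippone proved a high-probability error bound for kernel ridge regression under covariate shift that allows unbounded weights and a misspecified model. We give a short, self-contained proof of their theorem. Treating the label as one more feature, we express the estimation error exactly as one centered random operator applied to the estimator itself. A single concentration bound then controls both the norm of the estimator and its error, and no empirical operator is inverted. The hypotheses, the regularization parameter, the rate and the confidence level are those of the original theorem. Its numerical constant $16$ becomes $8/3$.
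\end{abstract}

\noindent\textbf{Keywords:} Covariate shift, importance weighting, kernel ridge regression, model misspecification, concentration inequalities

\section{Introduction}

A predictor is often deployed on inputs distributed differently from those it was trained on. When the law of the output given the input stays the same, one speaks of \emph{covariate shift} \citep{shimodaira}. The classical remedy is \emph{importance weighting} (IW), which multiplies each training loss by the ratio of the test and training input densities.

\subsection{Error Bounds for Weighted Kernel Ridge Regression}

\citet{shimodaira} showed that weighting matters for misspecified parametric models. For well-specified kernel ridge regression (KRR) with a bounded density ratio, \citet{ma} showed that uniform weights are already nearly optimal. \citet{source} connected these results. Their main theorem, stated in their Section~5.1, says that weighted KRR converges at an explicit rate to the projection of the regression function under the \emph{reweighted} training distribution.

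Their proof follows the scheme of \citet{cdv}. An algebraic lemma splits the error into three random terms. Two moment computations and three applications of a Hilbert space Bernstein inequality control these terms. A Neumann series handles the inverse of the regularized empirical covariance, and the Cordes inequality handles fractional powers of operators.

Later work has widened the scope to spectral algorithms \citep{fan,liuguo} and to estimated density ratios \citep{liu26}. The analysis of \citet{fan} still works with functions of the empirical covariance and the Cordes inequality, and its bounds carry higher powers of $\log(1/\delta)$ at confidence $1-\delta$. Without weights, \citet{lin} treat the empirical inverse by a second-order decomposition. \citet{mr} give an elementary analysis by exchangeability. Their bound is in expectation, assumes a well-specified model, and gains nothing in rate from smoothness beyond membership in the model, so it does not yield the theorem considered here.

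\subsection{Contributions}

We prove the main theorem of \citet{source} in full, with a smaller constant (Theorem~\ref{thm:main}). The proof consists of one identity, one moment computation and one concentration event. It needs no decomposition of the empirical inverse, Neumann series, union bound or Cordes inequality. We also prove the concentration inequality, so that only textbook facts are assumed. The separate theorem of \citet{source} on clipped weights is not treated.

Several ingredients are borrowed. The use of H\"older's inequality in the moment computation is due to \citet{source}, and the bias estimate is standard \citep{sz}. Normalizing the covariance deviation on one side only appears in \citet{lin}. Inverting the population operator and absorbing a remainder is familiar from equivalent-kernel analyses with bounded eigenfunctions \citep{ybp,liuli}. Appending the response to the features is a common device in sketching \citep{woodruff}. The concentration lemma is a weak form of the inequality of \citet{ps}, and the use of the hyperbolic cosine to prove it comes from that work and \citet{pinelis}. Our contribution is the observation that the single operator in \eqref{eq:xi} carries all the randomness of the problem, and that its norm alone gives the theorem. We know of no earlier proof along these lines.

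Sections~\ref{sec:setting} and~\ref{sec:krr} fix the setting and the estimator. Section~\ref{sec:main} states the assumptions and the theorem, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:aux} proves the concentration lemma and Appendix~\ref{app:proof} proves the theorem.

\subsection{Basic Notation}

We write $\|\cdot\|_\nu$ for the norm of $L^2(X,\nu)$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\HS}$ is the Hilbert--Schmidt norm, which dominates it. We keep the notation of \citet{source}, except that we drop the primes on the constants $r,R,q,s,E_s$ and write $\hat f$ for their $f'_{\mathbf z,\lambda}$.

\section{Learning under Covariate Shift}\label{sec:setting}

Let $X$ be a measurable space and $M>0$. The training and test distributions on $X\times[-M,M]$ are
\[
\rtr(x,y)=\rho(y|x)\rtr_X(x),\qquad \rte(x,y)=\rho(y|x)\rte_X(x).
\]
They share the regression function $f_\rho(x):=\int y\,d\rho(y|x)$. We observe independent draws $z_i=(x_i,y_i)$, $i=1,\dots,n$, from $\rtr$.

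A \emph{weighting function} is a density $v=d\rho'_X/d\rtr_X$, where $\rho'_X$ is a probability distribution on $X$. Importance weighting corresponds to $\rho'_X=\rte_X$, and uniform weighting to $\rho'_X=\rtr_X$.

\section{Weighted Kernel Ridge Regression}\label{sec:krr}

\subsection{Kernels and Operators}

Let $\cH$ be the reproducing kernel Hilbert space of a kernel $K$ with $K(x,x)\le1$, and put $K_x:=K(\cdot,x)$. As usual, $K$ is measurable and $\cH$ is separable. The covariance operators of $\rte_X$ and $\rho'_X$ act on $\cH$ by
\[
Tf:=\int f(x)K_x\,d\rte_X(x),\qquad T'f:=\int f(x)K_x\,d\rho'_X(x).
\]
They are positive and of trace class, with $\langle f,Tf\rangle_\cH=\|f\|_{\rte_X}^2$ and $\langle f,T'f\rangle_\cH=\|f\|_{\rho'_X}^2$. The formula for $T'$ also defines a positive operator $L'$ on $L^2(X,\rho'_X)$.

\subsection{The Predictor and the Projections}

For $\lambda>0$, the weighted KRR predictor is the unique minimizer
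\begin{equation}\label{eq:krr}
\hat f:=\argmin_{f\in\cH}\Big\{\frac1n\sum_{i=1}^n v(x_i)\big(f(x_i)-y_i\big)^2+\lambda\|f\|_\cH^2\Big\}.
\end{equation}
The projections of the regression function under the test and reweighted distributions are
\begin{equation}\label{eq:proj}
f_\cH:=\argmin_{f\in\cH}\|f-f_\rho\|_{\rte_X},\qquad
f'_\cH:=\argmin_{f\in\cH}\|f-f_\rho\|_{\rho'_X}.
\end{equation}
We do not assume that $f_\rho\in\cH$.

\section{Convergence with a Generic Weighting Function}\label{sec:main}

\subsection{Assumptions}

The following hypotheses are those of \citet[Section~5.1]{source}.

\paragraph{Target functions.} The first hypothesis is a source condition.\footnote{The printed assumption measures $g$ in $L^2(X,\rte_X)$. This is a misprint: $L'$ acts on $L^2(X,\rho'_X)$, and the original proof invokes the assumption in the form $\|g\|_{\rho'_X}\le R$ stated here.}

\begin{assumption}\label{as:source}
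The projections in \eqref{eq:proj} exist and are unique, and $f'_\cH=(L')^rg$ for some $r\in[1/2,1]$ and some $g$ with $\|g\|_{\rho'_X}\le R$.
\end{assumption}

\paragraph{Weighting function.} The weights may be unbounded, provided that their moments grow at a controlled rate.

\begin{assumption}\label{as:weights}
For some $q\in[0,1]$ and $V,\gamma>0$, and every integer $m\ge2$,
\[
\Big(\int v^{(m-1)/q}\,d\rho'_X\Big)^q\le\frac12\,m!\,V^{m-2}\gamma^2 .
\]
When $q=0$, the left side means the $\rho'_X$-essential supremum of $v^{m-1}$.
\end{assumption}

\paragraph{Effective dimension.} The size of the model is measured by $\mathcal N'(\lambda):=\Tr\big(T'(T'+\lambda)^{-1}\big)$.

\begin{assumption}\label{as:dim}
For some $s\in[0,1]$ and $E_s\ge1$, we have $\mathcal N'(\lambda)\le E_s^2\lambda^{-s}$ for all $\lambda\in(0,1]$.
\end{assumption}

\paragraph{Relation to the test distribution.} The last hypothesis compares $\rte_X$ with $\rho'_X$.

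\begin{assumption}\label{as:G}
For some $G<\infty$, we have $\|T(T'+t)^{-1}\|\le G$ for all $t>0$.
\end{assumption}

\subsection{Generalization Bound}

We first describe the idea. The residual $y-f(x)$ is a linear function of the pair $(M,f)$, with coefficient vector $(y/M,-K_x)$ of norm at most $\sqrt2$. The normalized difference between the empirical and population gradients is therefore one random linear operator $\Delta$ applied to $(M,f)$. Optimality of $\hat f$ gives
\[
(T'+\lambda)^{1/2}(\hat f-f'_\lambda)=\Delta(M,\hat f),\qquad\text{where}\quad f'_\lambda:=(T'+\lambda)^{-1}T'f'_\cH .
\]
The norm of the left side controls $\hat f-f'_\lambda$ both in $\cH$ and in $L^2(X,\rho'_X)$. The first control bounds the $\hat f$ on the right side, after which the second gives the rate. The details are in Appendix~\ref{app:proof}.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:source}--\ref{as:G} hold, and let $\delta\in(0,1)$. Set
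\[
A:=s(1-q)+q,\qquad \beta:=\frac1{2r+A},\qquad \lambda:=cn^{-\beta},
\]
where
\begin{equation}\label{eq:c}
c\ge\Big(64(V+\gamma^2)E_s^{2(1-q)}\log^2(6/\delta)\Big)^{1/(1+A)}.
\end{equation}
If $\lambda\le1$, then with probability greater than $1-\delta$,
\begin{align*}
\|\hat f-f_\cH\|_{\rte_X}
&\le n^{-r\beta}G^{1/2}\Big\{\frac83\big(M+\|f'_\cH\|_\cH\big)\big(V+\gamma E_s^{1-q}\big)c^{-A/2}\log(6/\delta)+c^rR\Big\}\\
&\quad+\|f'_\cH-f_\cH\|_{\rte_X}.
\end{align*}
\end{theorem}

The original statement has $16$ in place of $8/3$.

\subsection{Specific Weighting Functions}

\begin{itemize}
\item \emph{Importance weights.} If $\rho'_X=\rte_X$, then $f'_\cH=f_\cH$ and we may take $G=1$. The last term vanishes, and we obtain the theorem in Section~4.2 of \citet{source}.
\item \emph{Uniform weights.} If $v=1$, we may take $q=0$ and $V=\gamma=1$. The bound is then $O(n^{-r/(2r+s)})$ plus the distance between the training and test projections.
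\end{itemize}

\section{Conclusion}\label{sec:conclusion}

In weighted KRR, the label noise, the misspecification and the fluctuation of the empirical covariance need not be estimated separately. They are parts of one empirical mean of rank-one operators, and one bound on that mean proves the theorem of \citet{source}. The argument relies on the optimality equation of ridge regression, and we make no claim about other spectral algorithms.

\appendix

\section{An Auxiliary Result}\label{app:aux}

\begin{lemma}\label{lem:conc}
Let $\xi,\xi_1,\dots,\xi_n$ be i.i.d.\ random elements of a real separable Hilbert space, and let $\Delta:=\frac1n\sum_i\xi_i-\EE\xi$. Suppose that $\EE\|\xi\|^m\le\frac12m!\,\sigma^2B^{m-2}$ for some $\sigma,B>0$ and all integers $m\ge2$. Then, for $\delta\in(0,1)$, with probability greater than $1-\delta$,
\[
\|\Delta\|\le2\log(6/\delta)\sqrt{\frac{B^2}{n^2}+\frac{\sigma^2}{2n}} .
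\]
\end{lemma}

\begin{proof}
For any vectors $u,h$, the two numbers $\|u\pm h\|^2$ lie between the two numbers $(\|u\|\pm\|h\|)^2$ and have the same sum. Since $\cosh\sqrt t=\sum_kt^k/(2k)!$ is convex on $[0,\infty)$,
\begin{equation}\label{eq:cosh}
\cosh\|u+h\|+\cosh\|u-h\|\le\sum_\pm\cosh\big(\|u\|\pm\|h\|\big)=2\cosh\|u\|\cosh\|h\|.
\end{equation}
Put $b:=(B^2+n\sigma^2/2)^{1/2}$ and $\eta_i:=(\xi_i-\xi_i')/(2b)$, where $(\xi'_i)$ is an independent copy of $(\xi_i)$. The triangle inequality, the convexity of $\cosh$ and the moment hypothesis give
\[
\EE\cosh\|\eta_i\|\le\EE\cosh\frac{\|\xi\|}{b}\le1+\frac{\sigma^2}{2}\sum_{k\ge1}\frac{B^{2k-2}}{b^{2k}}=1+\frac{\sigma^2}{2(b^2-B^2)}=1+\frac1n .
\]
Therefore
\[
\EE\cosh\frac{n\|\Delta\|}{2b}\stackrel{(a)}{\le}\EE\cosh\Big\|\sum_i\eta_i\Big\|\stackrel{(b)}{\le}\prod_i\EE\cosh\|\eta_i\|<3,
\]
where $(a)$ is Jensen's inequality in $(\xi'_i)$, and $(b)$ applies \eqref{eq:cosh} to one summand at a time, the $\eta_i$ being independent and symmetric. Since $\cosh(\log(6/\delta))>3/\delta$, Markov's inequality finishes the proof.
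\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

Write $\ell:=\log(6/\delta)>1$, $Q:=V+\gamma^2E_s^{2(1-q)}$ and $\phi_x:=(T'+\lambda)^{-1/2}K_x$. For $z=(x,y)\sim\rtr$, define a rank-one operator $\xi_z:\RR\oplus\cH\to\cH$ and its centered empirical mean by
\begin{equation}\label{eq:xi}
\xi_z(a,f):=v(x)\Big(\frac{ay}{M}-f(x)\Big)\phi_x,\qquad \Delta:=\frac1n\sum_{i=1}^n\xi_{z_i}-\EE\xi_z .
\end{equation}
Since $(y/M,-K_x)$ has norm at most $\sqrt2$, we have $\|\xi_z\|_{\HS}\le\sqrt2\,v(x)\|\phi_x\|_\cH$.

\paragraph{The error identity.}
The first-order conditions for $\hat f$ in \eqref{eq:krr} and for $f'_\cH$ in \eqref{eq:proj} give
\[
\frac1n\sum_{i=1}^nv(x_i)\big(y_i-\hat f(x_i)\big)K_{x_i}=\lambda\hat f,\qquad
\int v(x)\big(y-f(x)\big)K_x\,d\rtr(x,y)=T'(f'_\cH-f).
\]
The second equation holds for every $f\in\cH$, so we may take $f=\hat f$. Subtracting it from the first leaves $(T'+\lambda)(\hat f-f'_\lambda)$ on the right. Applying $(T'+\lambda)^{-1/2}$ gives $\Delta(M,\hat f)=(T'+\lambda)^{1/2}(\hat f-f'_\lambda)$, and taking norms gives
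\begin{equation}\label{eq:key}
\Big(\|\hat f-f'_\lambda\|_{\rho'_X}^2+\lambda\|\hat f-f'_\lambda\|_\cH^2\Big)^{1/2}\le\|\Delta\|_{\HS}\big(M+\|\hat f\|_\cH\big).
\end{equation}

\paragraph{Bounding $\Delta$.}
For every integer $m\ge2$,
\begin{align*}
\EE\|\xi_z\|_{\HS}^m
&\stackrel{(a)}{\le}2^{m/2}\lambda^{1-q-m/2}\int v(x)^{m-1}\|\phi_x\|_\cH^{2(1-q)}\,d\rho'_X(x)\\
&\stackrel{(b)}{\le}2^{m/2}\lambda^{1-q-m/2}\Big(\int v^{(m-1)/q}\,d\rho'_X\Big)^q\mathcal N'(\lambda)^{1-q}\\
&\stackrel{(c)}{\le}\frac12\,m!\,\big(2\gamma^2E_s^{2(1-q)}\lambda^{-A}\big)\big(V\sqrt{2/\lambda}\big)^{m-2},
\end{align*}
where $(a)$ uses $v\,d\rtr_X=d\rho'_X$ and $\|\phi_x\|_\cH^2\le1/\lambda$, $(b)$ is H\"older's inequality with $\int\|\phi_x\|_\cH^2\,d\rho'_X=\mathcal N'(\lambda)$, and $(c)$ uses Assumptions~\ref{as:weights} and~\ref{as:dim}.

By $r\ge1/2$ and \eqref{eq:c}, we have $n\lambda^{1+A}\ge c^{1+A}\ge64\ell^2Q$. As $\lambda\le1$, this also gives $2V/(n\lambda)\le1\le\lambda^{-A}$. Lemma~\ref{lem:conc}, applied in the space of Hilbert--Schmidt operators, thus shows that with probability greater than $1-\delta$,
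\begin{equation}\label{eq:event}
\|\Delta\|_{\HS}\le2\ell\sqrt{\frac{2V^2}{n^2\lambda}+\frac{\gamma^2E_s^{2(1-q)}}{n\lambda^A}}\le2\ell\sqrt{\frac{Q}{n\lambda^A}}\le\frac{\sqrt\lambda}{4}.
\end{equation}
We work on this event from now on.

\paragraph{Bounding the estimation error.}
Keep only the second term on the left of \eqref{eq:key}. Since $\|f'_\lambda\|_\cH\le\|f'_\cH\|_\cH$, we get
\[
\|\hat f\|_\cH\le\|f'_\cH\|_\cH+\tfrac14\big(M+\|\hat f\|_\cH\big),\qquad\text{that is,}\qquad M+\|\hat f\|_\cH\le\tfrac43\big(M+\|f'_\cH\|_\cH\big).
\]
Now keep only the first term. By \eqref{eq:event} and $n\lambda^A=c^An^{2r\beta}$,
\begin{equation}\label{eq:est}
\|\hat f-f'_\lambda\|_{\rho'_X}\le\frac83\big(M+\|f'_\cH\|_\cH\big)\sqrt Q\,c^{-A/2}\,\ell\,n^{-r\beta}.
\end{equation}
Here $\sqrt Q\le V+\gamma E_s^{1-q}$, because $E_s\ge1$ and $\gamma\ge1$. Indeed, Assumption~\ref{as:weights} with $m=2$ and Jensen's inequality give $\gamma^2\ge\int v\,d\rho'_X=\int v^2\,d\rtr_X\ge1$.

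\paragraph{Bounding the bias.}
We have $(T'+\lambda)(f'_\cH-f'_\lambda)=\lambda f'_\cH$. Read this equation in $L^2(X,\rho'_X)$, where $T'$ acts as $L'$. Assumption~\ref{as:source} and the inequality $\mu^r\lambda^{1-r}\le\mu+\lambda$ for $\mu\ge0$ give
\begin{equation}\label{eq:bias}
\|f'_\cH-f'_\lambda\|_{\rho'_X}=\big\|\lambda(L'+\lambda)^{-1}(L')^rg\big\|_{\rho'_X}\le\lambda^rR=c^rR\,n^{-r\beta}.
\end{equation}

\paragraph{Passing to the test distribution.}
For $t>0$, the operator $(T'+t)^{-1/2}T(T'+t)^{-1/2}$ is self-adjoint, so its norm equals its spectral radius. It is similar to $T(T'+t)^{-1}$, so this radius is at most $G$ by Assumption~\ref{as:G}. Hence $T\le G(T'+t)$, and letting $t\downarrow0$ gives $\|f\|_{\rte_X}\le G^{1/2}\|f\|_{\rho'_X}$ for all $f\in\cH$. Consequently,
\[
\|\hat f-f_\cH\|_{\rte_X}\le G^{1/2}\Big(\|\hat f-f'_\lambda\|_{\rho'_X}+\|f'_\lambda-f'_\cH\|_{\rho'_X}\Big)+\|f'_\cH-f_\cH\|_{\rte_X}.
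\]
Inserting \eqref{eq:est} and \eqref{eq:bias} proves the theorem. \qed

\end{document}
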